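# THE FLUCTUATION THRESHOLD OF THE ZHAO–YIN ALGORITHM FOR THE VARIATIONAL INCLUSION AND THE SPLIT FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*Zhao and Yin proved strong convergence of a viscosity algorithm for a variational inclusion and a split fixed point problem with two Lipschitz pseudocontractions. We show that their theorem cannot be strengthened to a uniform bound on the number of $\varepsilon$-fluctuations for all $\varepsilon>0$. For every admissible choice of parameters, there are normalized problems in $\mathbb R^5$ whose iterates make arbitrarily many jumps of one fixed size. For constant weights and viscosity steps $(n+2)^{-\nu}$, $0<\nu\le1$, we find the critical size up to an absolute factor. Let $\Theta$ be the larger of the two products of an inner Ishikawa weight and the corresponding Lipschitz bound. Over normalized problems, the number of fluctuations of size $\Theta/512$ is unbounded, while the number of size $8\Theta$ is bounded.*

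**Keywords:** Variational inclusion, split fixed point, pseudocontractive operator, fluctuations, lower bound.

**MSC2020:** 47J25, 47H05, 47H09, 65J15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. This paper concerns the computation of a point $x\in H_1$ that solves both the variational inclusion
$$0\in f(x)+g(x)\tag{1}$$
and the split fixed point problem
$$x\in Fix(\psi),\qquad Ax\in Fix(\varphi).\tag{2}$$
Here $f$ is maximal monotone, $g$ is inverse strongly monotone and $A:H_1\to H_2$ is bounded and linear. The operators $\varphi:H_2\to H_2$ and $\psi:H_1\to H_1$ are pseudocontractions with Lipschitz bounds $L_1>1$ and $L_2>1$. We write $\Gamma$ for the set of common solutions.

Problem (2) goes back to Censor and Segal [4]. Mann's iteration can fail for a Lipschitz pseudocontraction $S$ ([5]), and the usual remedy is the step of Ishikawa [10],
$$x\mapsto(1-\alpha)x+\alpha S\big((1-\eta)x+\eta Sx\big).\tag{3}$$
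We call $\eta$ the inner weight. Zhao and Yin [21] combined two such steps with a resolvent step and the viscosity step of Marino and Xu [17]. They proved strong convergence whenever $\Gamma\ne\emptyset$.

A strong convergence theorem has three standard quantitative forms. In decreasing order of strength, they are a rate of convergence, a bound on the number of $\varepsilon$-fluctuations (successive jumps of size at least $\varepsilon$), and a rate of metastability; see Avigad and Rute [2] and Kohlenbach and Safarik [14]. Effective rates of convergence are already unavailable for Halpern's iteration ([9, 18]). Rates of metastability were obtained by Kohlenbach [12] for Halpern's iteration, by Kohlenbach and Pinto [13] for viscosity methods, and by Dumitru and Leuştean [7] for a generalized Halpern iteration. Leuştean, Radu and Sipoş [15] obtained one for Ishikawa's iteration of Lipschitz pseudocontractions on compact sets.

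The model for the intermediate form is due to Jones, Ostrovskii and Rosenblatt [11]. For a linear nonexpansive operator on a Hilbert space, the ergodic averages of a unit vector have at most $625\varepsilon^{-2}$ fluctuations of size $\varepsilon$. These averages are Halpern iterates, so it is natural to seek some uniform fluctuation bound for the algorithm of [21].

One difficulty is that (3) need not be nonexpansive. Gorbunov, Loizou and Gidel [8] exhibited the corresponding failure of cocoercivity for the extragradient operator. That is a statement about one step at two points. It does not decide whether a convergent orbit can oscillate repeatedly despite the damping supplied by the viscosity term.

Our purpose is to answer this question. For problems normalized as in Section 3, we prove the following.

(a) For every admissible choice of parameters, the number of fluctuations of some fixed size is unbounded, already with $H_1=\mathbb R^5$ (Theorem 3.1). On a single problem in $\ell^2$, the number of $\varepsilon$-fluctuations can grow arbitrarily fast as $\varepsilon\to0$ (Corollary 3.1).

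(b) Suppose that the weights are constant, with inner weights $\eta$ and $\gamma$, and that the viscosity steps are
$$\lambda_n=(n+2)^{-\nu},\qquad 0<\nu\le1.\tag{4}$$
Put $\Theta=\max\{\eta L_1,\gamma L_2\}$. Then a uniform bound exists for $\varepsilon\ge8\Theta$, and none exists for $\varepsilon\le\Theta/512$ (Theorem 3.3). The positive half comes from approximating the orbit by a viscosity orbit of nonexpansive operators in a larger space (Theorem 3.2).

(c) For the parameters in (b), a uniform bound exists for every $\varepsilon>0$ if $\varphi$ and $\psi$ are nonexpansive. When $\nu<1$, one also exists for a single pseudocontraction with a constant anchor and no other constraint (Proposition 3.1). Thus the obstruction comes from coupling a pseudocontraction to the other parts of (1)–(2).

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, and $\mathbb C$ is identified with $\mathbb R^2$.

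**Definition 2.1.** *An operator $F:H\to H$ is monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is $\omega$-inverse strongly monotone if this inner product is at least $\omega\|Fx-Fy\|^2$. An operator $S$ is pseudocontractive if $I-S$ is monotone.*

We use the following facts from [3]. A continuous monotone operator on $H$ is maximal monotone. The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps defined on all of $H$. If $P$ is the projection onto a closed convex set, then $P$ and $I-P$ are firmly nonexpansive. If $f$ is maximal monotone, $g$ is $\omega$-inverse strongly monotone and $0<\sigma<2\omega$, then $(I+\sigma f)^{-1}(I-\sigma g)$ is nonexpansive, and its fixed points are the solutions of (1).

**Definition 2.2** ([2])**.** *For a sequence $x=\{x_n\}$ and $\varepsilon>0$, let $J_\varepsilon(x)$ be the supremum of all $k$ for which there are indices*
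$$i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k$$
*with $\|x_{j_l}-x_{i_l}\|\ge\varepsilon$ for every $l$.*

Three properties follow from the definition.

(J1) If $\sup_n\|x_n-x_n'\|\le t$, then $J_{\varepsilon+2t}(x)\le J_\varepsilon(x')$.

(J2) If the indices are divided into $k$ intervals, then $J_\varepsilon(x)$ exceeds the sum of the counts on these intervals by at most $k-1$.

(J3) The indices can be divided into at most $J_\varepsilon(x)+1$ intervals, on each of which the sequence stays within $\varepsilon$ of its first term there.

**Lemma 2.1** (Kirszbraun–Valentine, [20])**.** *Every nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma is a form of Halpern's argument for the implicit iteration ([9, 12]).

**Lemma 2.2.** *Assume (4). Let $F:H\to H$ be continuous and monotone with $F(0)=0$, and let $\|\bar u\|\le1$. Let $h_n$ be the solution of $(1-\lambda_n)Fh_n=\lambda_n(\bar u-h_n)$. Then $\|h_n\|\le1$, $\|h_n-\bar u\|\le1$, and*
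$$J_\varepsilon(h)\le\varepsilon^{-2},\qquad \|h_{n+1}-h_n\|\le\frac2{n+2},\qquad \sum_n(n+2)\|h_{n+1}-h_n\|^2\le1.$$

*Proof.* Monotonicity gives $\langle\bar u-h_n,h_n\rangle\ge0$, so $\|h_n\|^2+\|h_n-\bar u\|^2\le1$. Put $D_n=\|h_n-\bar u\|^2$ and $t_n=\lambda_n/(1-\lambda_n)$. For $n<k$, monotonicity at $h_n$ and $h_k$ is equivalent to
$$\|h_k-h_n\|^2\le\frac{t_n-t_k}{t_n+t_k}(D_k-D_n).$$
Hence $D_n$ is nondecreasing, and each $\varepsilon$-fluctuation increases it by at least $\varepsilon^2$. By concavity of $x^\nu$,
$$\frac{t_n-t_{n+1}}{t_n}=\frac{(n+3)^\nu-(n+2)^\nu}{(n+3)^\nu-1}\le\frac1{n+2}.$$
Therefore $(n+2)\|h_{n+1}-h_n\|^2\le D_{n+1}-D_n\le2\|h_{n+1}-h_n\|$, which gives the last two assertions. □

We also need a fluctuation bound for nonexpansive operators, whose size will not matter. Its proof uses the potential behind Lieder's residual estimate ([16, 6]) and Suzuki's reduction of viscosity iterations to Halpern iterations ([19, 13]).

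**Lemma 2.3.** *Assume (4) and let $0<d\le1$. Let $T:H\to H$ be nonexpansive with $T(0)=0$, and let $S$ be a $(1-d)$-Lipschitz self-map of the closed unit ball. Suppose that $\|p_1\|\le1$ and*
$$p_{n+1}=\lambda_nSp_n+(1-\lambda_n)Tp_n,\qquad n\ge1.$$
*Then $J_\varepsilon(p)$ is bounded in terms of $\varepsilon$, $d$ and $\nu$ alone.*

*Proof.* Put $F=I-T$.

*Step 1: a constant anchor.* Suppose that $p_{n+1}=\lambda_n\bar u+(1-\lambda_n)Tp_n$ for $n\ge k\ge1$, where $\|\bar u\|\le1$, $\|p_k\|\le1$ and $\|Fp_k\|\le C_0\lambda_k$. We claim that
$$\|Fp_n\|\le C\lambda_n\quad(n\ge k),\qquad J_\varepsilon(\{p_n\}_{n\ge k})\le C\varepsilon^{-3}.\tag{5}$$
In this step, $C$ denotes constants depending only on $C_0$ and $\nu$.

The sequence stays in the unit ball, so $s_n=\|p_{n+1}-p_n\|/\lambda_n$ differs from $\|Fp_n\|/\lambda_n$ by at most $2$.

If $\nu<1$, there is $N_\nu$ such that $\lambda_n/\lambda_{n+1}\le1+\lambda_{n+1}/2$ for $n\ge N_\nu$. For these $n$, subtracting consecutive recursions gives
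$$s_{n+1}\le(1-\lambda_{n+1}/2)s_n+\lambda_{n+1}\le\max\{s_n,2\}.$$
For $n\le N_\nu$ we have $s_n\le2/\lambda_{N_\nu}$.

If $\nu=1$, then
$$p_{n+1}-p_n=\frac{\bar u-p_{n+1}}{n+1}-Fp_n=\frac{\bar u-p_n}{n+2}-\frac{n+1}{n+2}Fp_n.$$
Since $T$ is nonexpansive, $2\langle Fp_{n+1}-Fp_n,p_{n+1}-p_n\rangle\ge\|Fp_{n+1}-Fp_n\|^2$. Pair $Fp_{n+1}$ with the first expression for $p_{n+1}-p_n$, and $Fp_n$ with the second. It follows that
$$n(n+1)\|Fp_n\|^2+2(n+1)\langle Fp_n,p_n-\bar u\rangle$$
is nonincreasing. Its value at $k$ is at most $C_0^2+4C_0$, so $(n+1)\|Fp_n\|\le C$. This proves the first part of (5) in both cases.

Take $h_n$ from Lemma 2.2 and put $e_n=p_n-h_n$. Then $\|e_{n+1}-e_n\|\le C\lambda_n$ and $\|e_{n+1}\|\le(1-\lambda_n)\|e_n\|+\|h_{n+1}-h_n\|$. By convexity,
$$\|e_{n+1}\|^2\le(1-\lambda_n)\|e_n\|^2+\lambda_n^{-1}\|h_{n+1}-h_n\|^2.$$
Summing gives $\sum_{n\ge k}\lambda_n\|e_n\|^2\le5$.

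Let $e_n'$ be $e_n$ minus its projection onto the ball of radius $\varepsilon/8$. Then $\|e'_{n+1}-e'_n\|\le C\lambda_n$, and this difference vanishes unless $\|e_n\|$ or $\|e_{n+1}\|$ exceeds $\varepsilon/8$. Since $\lambda_n\le2\lambda_{n+1}$, we get $\sum_n\|e'_{n+1}-e'_n\|\le C\varepsilon^{-2}$. Every $\varepsilon$-fluctuation of $p$ is a $3\varepsilon/8$-fluctuation of $h$ or of $e'$, and there are none when $\varepsilon>2$. This proves (5).

*Step 2: a piecewise constant anchor.* Suppose that the iteration starts at $n=1$ and that its anchor lies in the unit ball and is constant on each of $k$ intervals covering the indices. Apply (5) successively on these intervals, starting with $C_0=2/\lambda_1$. By (J2), $J_\varepsilon$ is bounded in terms of $k$, $\varepsilon$ and $\nu$.

*Step 3: the general case.* Let $p^0_n=0$ for all $n$. Given a sequence $p^j$ in the unit ball, use (J3) to approximate it within $d\varepsilon/8$ by a piecewise constant sequence $\bar p^{\,j}$. Define
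$$p_1^{j+1}=p_1,\qquad p_{n+1}^{j+1}=\lambda_nS\bar p_n^{\,j}+(1-\lambda_n)Tp_n^{j+1}.$$
By Step 2 and induction, $J_{d\varepsilon/8}(p^j)$ is bounded in terms of $j,\varepsilon,d,\nu$. The distances $\Delta_j=\sup_n\|p_n^j-p_n\|$ satisfy $\Delta_0\le1$ and $\Delta_{j+1}\le(1-d)(\Delta_j+d\varepsilon/8)$. Thus $\Delta_j\le\varepsilon/4$ for some $j$ depending only on $d$ and $\varepsilon$. By (J1), $J_\varepsilon(p)\le J_{\varepsilon/2}(p^j)\le J_{d\varepsilon/8}(p^j)$. □

## 3. Main results

We first fix the parameters and the class of problems. The parameters are *admissible* if they satisfy the conditions of [21], written here for $\|A\|\le1$:

(C1) $L_1,L_2>1$, $0<\sigma<2\omega$ and $0<\mu<1$;

(C2) $0<a_1<\alpha_n<a_2<\eta_n<a_3<1/(1+\sqrt{1+L_1^2})$;

(C3) $0<b_1<\beta_n<b_2<\gamma_n<b_3<1/(1+\sqrt{1+L_2^2})$;

(C4) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

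A *problem* consists of data as in (1)–(2), together with a $\kappa$-contraction $\phi$, a bounded linear operator $B$ on $H_1$ and an initial point $x_0$. We require that $g$ be $\omega$-inverse strongly monotone and that $\Gamma\ne\emptyset$.

For $0<d\le1$, the *normalized class* $\mathcal P(d)$ consists of the problems for which $B$ is self-adjoint and
$$\|A\|\le1,\quad \varpi I\le B\le I,\quad \varpi-\kappa\ge d,\quad \|x_0-q^\dagger\|\le1,\quad \|\phi(q^\dagger)-Bq^\dagger\|\le\varpi-\kappa,$$
where $q^\dagger$ is the fixed point of $proj_\Gamma(I+\phi-B)$. In the smallest class, $\mathcal P(1)$, we have $B=I$ and $\phi$ is a constant $\bar u$.

**Algorithm 3.1** ([21])**.** *For $n\ge0$, compute*
$$\begin{cases}
y_n=(I+\sigma f)^{-1}(x_n-\sigma g(x_n)),\\
v_n=y_n-\mu\alpha_nA^*\big[Ay_n-\varphi\big((1-\eta_n)Ay_n+\eta_n\varphi(Ay_n)\big)\big],\\
u_n=\lambda_n\phi(x_n)+(I-\lambda_nB)v_n,\\
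x_{n+1}=(1-\beta_n)u_n+\beta_n\psi\big((1-\gamma_n)u_n+\gamma_n\psi(u_n)\big).
\end{cases}$$

By [21, Theorem 3.1] and its proof, $x_n\to q^\dagger$ and $\|x_n-q^\dagger\|\le1$ for every problem in $\mathcal P(d)$.

**Theorem 3.1.** *Fix any admissible parameters and put*
$$\varepsilon_1=\frac{L_1(\inf_n\eta_n)^2}{512\sup_n\eta_n},\qquad \varepsilon_2=\frac{L_2(\inf_n\gamma_n)^2}{512\sup_n\gamma_n}.$$
*For every integer $k$, the class $\mathcal P(1)$ contains problems of each of the following kinds, with $g=0$ and $\Gamma=\{0\}$:*

(i) *$H_1=\mathbb R^5$, $H_2=\mathbb R^8$, $f$ is linear, $\psi=I$, and $J_{\varepsilon_1}(x)\ge k$;*

(ii) *$H_1=H_2=\mathbb R^8$, $A=\varphi=I$, and $J_{\varepsilon_2}(x)\ge k$.*

The construction uses a skew coupling that changes sign between the two evaluation points of the Ishikawa step. This sustains a very small oscillation, which drives a large one by resonance. The main issue is to change the sign while preserving monotonicity.

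Let $L>1$ and $0<a<1/2$, and put
$$\ell=\frac L2,\qquad \rho=\frac{aL}{64},\qquad b=\frac{128}{a^2L},\qquad \chi(s)=\max\{-1,\min\{1,1+4s/a\}\}.$$
Write points of $\mathbb R^8$ as $(\xi,t,\zeta,w,s)\in\mathbb C\times\mathbb R\times\mathbb C\times\mathbb C\times\mathbb R$. Let $Z=Z(\zeta)$ and $W=W(w)$ be the projections onto the discs about $0$ of radii $\rho$ and $a/4$, respectively. For $K>0$, define
$$M(\xi,t,\zeta,w,s)=\Big(\frac a2(\xi-Z),\ -s,\ M_3(\zeta,w,s),\ \chi(s)Z+\ell w,\ t+\ell s\Big),\tag{6}$$
where
$$M_3(\zeta,w,s)=\Big(\frac a2+b|W|^2\Big)Z-\chi(s)W+K(\zeta-Z).$$

**Lemma 3.1.** *The operator $M$ is Lipschitz, and it is monotone for a suitable $K$.*

*Proof.* The maps $Z$, $W$ and $\chi$ are bounded and Lipschitz, so $M$ is Lipschitz. On the convex set $\mathcal C=\{(\zeta,w,s):|\zeta|\le\rho\}$, consider
$$N_0(\zeta,w,s)=\Big(\big(\tfrac a2+b|W|^2\big)\zeta-\chi W,\ \chi\zeta+\ell w,\ \ell s\Big).$$
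Let a dot denote the derivative in a direction $\dot z=(\dot\zeta,\dot w,\dot s)$. Put $k_1=\sqrt b\,|W||\dot\zeta|$, $k_2=\sqrt\ell\,|\dot w|$ and $k_3=\sqrt\ell\,|\dot s|$. Almost everywhere in $\mathcal C$,
$$\begin{aligned}
\langle\dot N_0,\dot z\rangle={}&\tfrac a2|\dot\zeta|^2+k_1^2+k_2^2+k_3^2-\chi'\dot s\langle W,\dot\zeta\rangle+\chi'\dot s\langle\zeta,\dot w\rangle\\
&+\big[2b\langle W,\dot W\rangle\langle\zeta,\dot\zeta\rangle+\chi\langle\dot w-\dot W,\dot\zeta\rangle\big].
\end{aligned}$$
We have $|\chi'|\le4/a$, $\sqrt{b\ell}=8/a$ and $\rho=a\ell/32$. Hence the two terms containing $\chi'$ have absolute values at most $k_1k_3/2$ and $k_2k_3/8$.

If $|w|<a/4$, then $\dot W=\dot w$, and the bracket has absolute value at most $2\rho\sqrt{b/\ell}\,k_1k_2=k_1k_2/2$. If $|w|>a/4$, then $|W|=a/4$, $\langle W,\dot W\rangle=0$ and $|\dot w-\dot W|\le|\dot w|$. The bracket then has absolute value at most $|\dot w||\dot\zeta|=k_1k_2/2$. Since $\ell>a$, in both cases
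$$\langle\dot N_0,\dot z\rangle\ge\tfrac a2|\dot\zeta|^2+\tfrac12(k_1^2+k_2^2+k_3^2)\ge\tfrac a2\|\dot z\|^2.$$
Integration along almost every segment, followed by continuity, gives $\langle N_0z-N_0z',z-z'\rangle\ge\frac a2\|z-z'\|^2$ on $\mathcal C$.

Let $\Lambda$ be a Lipschitz constant of $N_0$, and put $K=\Lambda^2/a$, $P=proj_{\mathcal C}$ and $N=N_0P+K(I-P)$. For arbitrary $z,z'$, write $e=Pz-Pz'$ and $e'=z-z'-e$. Then $\langle e,e'\rangle\ge0$, so
$$\langle Nz-Nz',z-z'\rangle\ge\tfrac a2\|e\|^2-\Lambda\|e\|\|e'\|+K\|e'\|^2\ge\tfrac a4\|e\|^2.$$
The operator $M$ is the sum of $N$, a skew linear coupling of $t$ and $s$, and its first component. The skew part contributes zero to the monotonicity inequality. The first component contributes at least $-\frac a8|Z(\zeta)-Z(\zeta')|^2\ge-\frac a8\|e\|^2$. Thus $M$ is monotone. □

*Proof of Theorem 3.1.* We treat both parts together. For (i), put $L=L_1$, $\tau_n=\mu\alpha_n$ and $\lambda_n'=\lambda_n$. For (ii), put $L=L_2$, $\tau_n=\beta_n$ and $\lambda'_n=\lambda_{n+1}$, and write $\eta_n$ for $\gamma_n$. Let
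$$a=\inf_n\eta_n>0,\qquad \bar a=\sup_n\eta_n,\qquad \tau=\inf_n\tau_n>0.$$
Admissibility gives $\bar a<1/2$, $\bar aL<1$ and $\tau_n<1$. Take $M$ from Lemma 3.1.

*Step 1: the pseudocontraction.* For $0<\delta\le m<1$, define
$$\Sigma=\operatorname{diag}(\delta,\delta,m,1,1),\qquad F(z)=\delta\,\Sigma M(\Sigma z/\delta),$$
where the diagonal entries act on the five blocks of coordinates. Then $F$ is monotone, $F(0)=0$, and $F'=\Sigma M'\Sigma$ almost everywhere. With $\Pi=\operatorname{diag}(0,0,0,1,1)$, we have
$$\|F'-\Pi M'\Pi\|\le2m\operatorname{Lip}(M).$$
By (6), the $(w,s)$ block of $M'$ differs from $\ell I$ by an operator of norm at most $4\rho/a=L/16$. Since $|1-\ell|\le L/2$,
$$\|I-F'\|\le\max\{1,9L/16\}+2m\operatorname{Lip}(M).$$
There is also a constant $C_0$ with $|M_3(\zeta,w,s)|\le C_0(|\zeta|+|w|)$. Fix $m$ so small that the last displayed bound is at most $L$ and $40C_0m^2\le1$. Then $I-F$ is an $L$-Lipschitz pseudocontraction for every $\delta\le m$. From now on $\delta$ is sufficiently small, in terms of the quantities already fixed.

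*Step 2: the problems.* Let $X=\{w=0,\ s=0\}\cong\mathbb R^5$ and $\vartheta=\delta^{3/2}$. On $X$, put
$$f_0(\xi,t,\zeta)=\sigma^{-1}\tan\vartheta\,(i\xi,0,i\zeta),\qquad \bar u=(0,1,0),\qquad x_0=(0,\sqrt{1-\delta^2},\delta).$$
The operator $f_0$ is skew. Its resolvent $R=(I+\sigma f_0)^{-1}$ fixes $t$ and multiplies $\xi$ and $\zeta$ by $e^{-i\vartheta}\cos\vartheta$. Take $g=0$, $B=I$ and $\phi\equiv\bar u$.

For (i), let $H_1=X$, let $A$ be the inclusion of $X$ in $\mathbb R^8$, and take $f=f_0$, $\varphi=I-F$ and $\psi=I$.

For (ii), take $A=\varphi=I$ and $\psi=I-F$ on $\mathbb R^8$. Let $f(x)=f_0(x)+X^\perp$ for $x\in X$, and $f(x)=\emptyset$ otherwise. This operator is maximal monotone, with $(I+\sigma f)^{-1}=R\,proj_X$.

By (6), the only zero of $F$ in $X$ is $0$. Hence $\Gamma=\{0\}$, and both problems belong to $\mathcal P(1)$.

Put $p_n=y_n$ in (i) and $p_n=u_n$ in (ii). In both cases $p_n\in X$ and
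$$p_{n+1}=\lambda_n'\bar u+(1-\lambda_n')R\big(p_n-\tau_nE_n(p_n)\big),\tag{7}$$
where
$$E_n(p)=proj_X\big[\eta_nFp+F(p-\eta_nFp)\big].$$

We now use the coordinates of $\Sigma z/\delta$. This leaves $\xi$, $t$, $\bar u$ and $R$ unchanged, and turns $F$ into $\Sigma^2M$. The map $M$ preserves real vectors and commutes with simultaneous rotation of $\xi,\zeta,w$. Consequently
$$p_n=\big(e^{-i(n+1)\vartheta}\xi_n,\ t_n,\ e^{-i(n+1)\vartheta}\zeta_n\big)$$
with real $\xi_n$ and $\zeta_n$. The real triples $(\xi_n,t_n,\zeta_n)$ satisfy (7) with $R$ replaced by $\operatorname{diag}(\cos\vartheta,1,\cos\vartheta)$. Moreover,
$$\xi_0=0,\qquad 0\le1-t_0\le\delta^2,\qquad \zeta_0\ge(1-\lambda_0)m/2,\qquad \cos\vartheta\ge1-\delta^3.$$

For a real triple $p=(\xi,t,\zeta)$, the second evaluation point is
$$p-\eta_nFp=\Big(\xi-\tfrac12\eta_na\delta^2(\xi-Z),\ t,\ \zeta',\ -\eta_nZ,\ -\eta_nt\Big),$$
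where $\zeta'=\zeta-\eta_nm^2M_3(\zeta,0,0)$. Thus the components of $E_n(p)$ are
$$\begin{aligned}
E^\xi&=\tfrac12a\delta^2\big[\eta_n(1-\tfrac12a\delta^2)(\xi-Z)+\xi-Z(\zeta')\big],\\
E^t&=\eta_n\delta^2t,\\
E^\zeta&=m^2\big[\eta_nM_3(\zeta,0,0)+M_3(\zeta',-\eta_nZ,-\eta_nt)\big].
\end{aligned}\tag{8}$$

*Step 3: the coordinate $t$ decreases slowly.* Put $d_n=1-t_n$ and $c_n=\tau_n\eta_n\delta^2$. By (7) and (8),
$$d_{n+1}=(1-\lambda_n')\big[(1-c_n)d_n+c_n\big].\tag{9}$$
In particular, $0\le d_n\le1$, $d_{n+1}\le d_n+\delta^2$ and $d_n\le(n+1)\delta^2$.

Whenever $d_n\le1/2$, we have $d_{n+1}-d_n\ge\tau a\delta^2/2-\lambda_n'$. Since $\lambda'_n\to0$, there is a first index $n_1$ with $d_{n_1}>1/2$. It satisfies $n_1+1>\delta^{-2}/2$, and
$$d_n>\tfrac13\qquad\text{for } n_1-\delta^{-2}/6\le n\le n_1.\tag{10}$$

*Step 4: the small oscillation persists.* For $\zeta>0$, the choice of $m$ gives $|\zeta'-\zeta|\le C_0m^2\zeta$ and $|E^\zeta|\le4C_0m^2\zeta$. Therefore
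$$\zeta'\ge0.9\zeta,\qquad \zeta-\tau_nE^\zeta\ge0.9\zeta.\tag{11}$$
It follows that $\zeta_{n+1}\ge0.8(1-\lambda_n')\zeta_n>0$ for all $n$.

Suppose now that $0<\zeta\le\rho$ and $t\ge1/2$. Then $0<\zeta'\le\zeta$ and $\chi(-\eta_nt)=-1$. Since $\eta_n\rho<a/64$, we have $W=-\eta_n\zeta$ at the second evaluation point, and $b|W|^2\le\eta_n^2L/32\le\eta_n/32$. Hence
$$E^\zeta\le m^2\Big(\frac{\eta_na}2+\frac a2+\frac{\eta_n}{32}-\eta_n\Big)\zeta\le-\frac{am^2}5\zeta.\tag{12}$$

Put $c_*=\tau am^2/5<1/10$, and choose $n_*$ such that $\lambda'_n\le c_*/8$ for $n\ge n_*$. For these $n$ and small $\delta$, we have $(1-\lambda'_n)\cos\vartheta\ge1-c_*/4$. By (11) and (12),
$$\zeta_{n+1}\ge\min\{(1+c_*/2)\zeta_n,\ 0.8\rho\},\qquad n_*\le n<n_1.$$
The number $\zeta_{n_*}$ has a positive lower bound independent of $\delta$. So there is an index $n_0$, *independent of $\delta$*, such that
$$\zeta_n\ge0.8\rho\qquad\text{for }n_0\le n\le n_1.\tag{13}$$

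*Step 5: the large oscillation.* For $\xi\ge0$ and $\zeta>0$, formula (8) gives
$$\xi-\tau_nE^\xi\ge(1-\tfrac34c_n)\xi+\tfrac12\tau_na\delta^2Z(\zeta').$$
Thus $\xi_n\ge0$ for all $n$. For $n_0\le n<n_1$, (11) and (13) give $Z(\zeta_n')\ge0.72\rho$. For small $\delta$ we also have $\delta^3\le c_n/4$ and $\cos\vartheta\ge0.9$. With $h=a\rho/(4\bar a)$, we obtain
$$\xi_{n+1}\ge(1-\lambda_n')\big[(1-c_n)\xi_n+c_nh\big],\qquad n_0\le n<n_1.$$
Subtracting $h$ times (9) yields
$$\xi_{n+1}-hd_{n+1}\ge(1-\lambda'_n)(1-c_n)(\xi_n-hd_n).$$
Therefore $\xi_n\ge h\big(d_n-(n_0+1)\delta^2\big)$ for $n_0\le n\le n_1$. For small $\delta$, the interval in (10) lies beyond $n_0$, and $\xi_n\ge0.3h$ throughout it.

In both (i) and (ii), the first coordinate of $x_n$ is $e^{-in\vartheta}\xi_n$ times a real number at least $1$. Let $j=\lceil\pi/\vartheta\rceil$, so that $\pi\le j\vartheta\le4\pi/3$. If $n$ and $n+j$ both lie in the interval in (10), then
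$$\|x_{n+j}-x_n\|\ge\sqrt3\cdot0.3h>\frac h2=\frac{La^2}{512\bar a}.$$
This interval has length $\delta^{-2}/6$, while $j=O(\delta^{-3/2})$. The number of successive such jumps therefore tends to infinity as $\delta\to0$. □

**Corollary 3.1.** *Fix admissible parameters and a nonincreasing function $\Phi:(0,\infty)\to(0,\infty)$. There is a problem in $\mathcal P(1)$ with $H_1\cong H_2\cong\ell^2$ and $\Gamma=\{0\}$ such that*
$$J_\varepsilon(x)\ge\Phi(\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_1/2.$$

*Proof.* For each $k\ge1$, take a problem from the proof of Theorem 3.1(i) with $J_{\varepsilon_1}\ge\Phi(2^{-k-1}\varepsilon_1)$. Multiply $x_0$ and $\bar u$ by $2^{-k}$, and replace $\varphi$ by $2^{-k}\varphi(2^k\,\cdot)$. This multiplies the orbit by $2^{-k}$.

Form the orthogonal sum of these problems. The operators $f$, $A$ and $\varphi$ vanish at $0$ and are uniformly Lipschitz, so the sum is well defined and belongs to $\mathcal P(1)$. The algorithm acts separately on the summands. If $2^{-k-1}\varepsilon_1<\varepsilon\le2^{-k}\varepsilon_1$, the $k$th summand gives $J_\varepsilon(x)\ge\Phi(\varepsilon)$. □

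For example, $\Phi(\varepsilon)=e^{1/\varepsilon}$ gives one orbit whose $r$-variation is infinite for every finite $r\ge1$.

We turn to the upper bound. From now on the weights are constants $\alpha,\eta,\beta,\gamma$. We move the origins to $q^\dagger$ and $Aq^\dagger$, and replace $\phi$ by $\phi(\cdot+q^\dagger)-Bq^\dagger$. The algorithm keeps its form, and the normalization becomes $\|x_0\|\le1$ and $\|\phi(0)\|\le\varpi-\kappa$. We write it as
$$v_n=Vx_n,\qquad u_n=\lambda_n\phi(x_n)+(I-\lambda_nB)v_n,\qquad x_{n+1}=Uu_n,\tag{14}$$
where $U(0)=V(0)=0$. For $\theta>0$, put
$$Q_\theta(x,x')=\|x-x'\|^2+\theta\|x\|^2+\theta\|x'\|^2.$$
An Ishikawa step may increase the first term. The next lemma shows that the other two terms compensate.

**Lemma 3.2.** *Let $S:H_2\to H_2$ be an $L$-Lipschitz pseudocontraction with $S(0)=0$. Let $\eta>0$ satisfy $1-2\eta-\eta^2L^2>0$, and put $Gy=y-S((1-\eta)y+\eta Sy)$. Let $T=I-\tau A^*GA$, where $\tau>0$ and $\tau\|A\|^2\le\eta$. Then, for all $x,x'\in H_1$,*
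$$Q_\theta(Tx,Tx')\le Q_\theta(x,x')\qquad\text{whenever}\quad\theta\ge\frac{2\eta^2L^2}{1-2\eta-\eta^2L^2}.$$

*Proof.* Put $F=I-S$, $\tilde Fy=F(y-\eta Fy)$ and $D=G-F$. Then
$$G=\eta F+\tilde F,\qquad \|Dy\|=\|Sy-S(y-\eta Fy)\|\le\eta L\|Fy\|.$$
Let $\Delta$ denote the difference between the values at $y$ and $y'$. Monotonicity of $F$ gives $\langle\Delta F,\Delta y\rangle\ge0$ and $\langle\Delta\tilde F,\Delta y-\eta\Delta F\rangle\ge0$. Hence $\langle\Delta G,\Delta y\rangle\ge\eta\langle\Delta F,\Delta\tilde F\rangle$. We also have the identity
$$2\langle\Delta F,\Delta\tilde F\rangle=\|\Delta G\|^2+(1-2\eta)\|\Delta F\|^2-\|\Delta D\|^2.\tag{15}$$
Thus $\Lambda(y,y')=2\langle\Delta G,\Delta y\rangle-\eta\|\Delta G\|^2$ satisfies
$$\Lambda(y,y')\ge-2\eta^3L^2\big(\|Fy\|^2+\|Fy'\|^2\big),\qquad \Lambda(y,0)\ge\eta(1-2\eta-\eta^2L^2)\|Fy\|^2.$$
The second inequality is essentially Ishikawa's estimate [10]. By the choice of $\theta$,
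$$\Lambda(y,y')+\theta\Lambda(y,0)+\theta\Lambda(y',0)\ge0.$$
Finally, $\tau\|A\|^2\le\eta$ gives $\|x-x'\|^2-\|Tx-Tx'\|^2\ge\tau\Lambda(Ax,Ax')$. Apply this to the pairs $(x,x')$, $(x,0)$ and $(x',0)$, and add with weights $1,\theta,\theta$. □

For the rest of the paper, let
$$\theta=\max\Big\{\frac{2\eta^2L_1^2}{1-2\eta-\eta^2L_1^2},\ \frac{2\gamma^2L_2^2}{1-2\gamma-\gamma^2L_2^2}\Big\}.$$

**Theorem 3.2.** *Let the parameters be admissible with constant weights, and consider a problem in $\mathcal P(d)$, centered as above. There exist a Hilbert space $\hat H\supset H_1$ and operators $\hat U,\hat V,\hat\phi,\hat B$ on it with the following properties.*

(i) *$\hat U$ and $\hat V$ are nonexpansive and fix $0$. The map $\hat\phi$ is a $\kappa$-contraction with $\hat\phi(0)=\phi(0)$. The operator $\hat B$ is self-adjoint, with $\varpi I\le\hat B\le I$.*

(ii) *The sequence*
$$\hat x_0=x_0,\qquad \hat x_{n+1}=\hat U\big(\lambda_n\hat\phi(\hat x_n)+(I-\lambda_n\hat B)\hat V\hat x_n\big)\tag{16}$$
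*satisfies $\|x_n-proj_{H_1}\hat x_n\|\le\sqrt\theta$ for every $n$.*

*Proof.* The resolvent step is nonexpansive and fixes $0$, so it does not increase $Q_\theta$. Apply Lemma 3.2 to $\varphi$ with $\tau=\mu\alpha$, and to $\psi$ with $A=I$ and $\tau=\beta$. It follows that neither $V$ nor $U$ increases $Q_\theta$.

Let $\hat H=H_1\oplus\ell^2(H_1)$. For $n\ge0$, define $\iota_nx=(x,\sqrt\theta\,xe_n)$, where $xe_n$ has $x$ in position $n$ and zeros elsewhere. Then
$$\|\iota_nx-\iota_kx'\|^2=Q_\theta(x,x')\quad(n\ne k),\qquad \|\iota_nx\|^2=Q_\theta(x,0).$$
Therefore the assignments
$$\hat V(\iota_nx_n)=\iota_nv_n,\qquad \hat U(\iota_nu_n)=\iota_{n+1}x_{n+1},\qquad \hat V(0)=\hat U(0)=0$$
are well defined and nonexpansive. Extend them to $\hat H$ by Lemma 2.1. Let $\hat B$ act as $B$ on every coordinate, and put
$$\hat\phi\big(x,\{x^j\}\big)=\Big(\phi(x),\ \big\{\sqrt\theta\,[\phi(x^j/\sqrt\theta)-\phi(0)]\big\}\Big).$$
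These operators satisfy (i). By (14),
$$\iota_nu_n=\lambda_n\hat\phi(\iota_nx_n)+(I-\lambda_n\hat B)\hat V(\iota_nx_n)+\lambda_n\big(0,\sqrt\theta\,\phi(0)e_n\big).$$
Hence the distances $D_n=\|\hat x_n-\iota_nx_n\|$ satisfy $D_0\le\sqrt\theta$ and
$$D_{n+1}\le\big(1-(\varpi-\kappa)\lambda_n\big)D_n+(\varpi-\kappa)\lambda_n\sqrt\theta.$$
By induction, $D_n\le\sqrt\theta$. Projecting onto $H_1$ proves (ii). □

**Theorem 3.3.** *Let the parameters be admissible, with constant weights and $\lambda_n$ given by (4). Fix $0<d\le1$, and put*
$$\Theta=\max\{\eta L_1,\gamma L_2\},\qquad J^*(\varepsilon)=\sup_{\mathcal P(d)}J_\varepsilon(x).$$

(i) *If $0<\varepsilon\le\Theta/512$, then $J^*(\varepsilon)=\infty$.*

(ii) *If $\varepsilon>2\min\{1,\sqrt\theta\}$, and in particular if $\varepsilon\ge8\Theta$, then $J^*(\varepsilon)<\infty$.*

(iii) *If the supremum is restricted to nonexpansive $\varphi$ and $\psi$, then it is finite for every $\varepsilon>0$.*

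*Proof.* Part (i) follows from Theorem 3.1, since $\mathcal P(1)\subset\mathcal P(d)$.

For (ii), let $p_{n+1}$ be the argument of $\hat U$ in (16), and put
$$T=\hat V\hat U,\qquad S=\hat\phi\hat U+(I-\hat B)T.$$
Then $\|p_1\|\le1$ and $p_{n+1}=\lambda_nSp_n+(1-\lambda_n)Tp_n$ for $n\ge1$. The map $S$ is $(1-\varpi+\kappa)$-Lipschitz and $\|S(0)\|\le\varpi-\kappa$, so it preserves the unit ball. Thus Lemma 2.3 applies. Since $\hat x_n=\hat Up_n$ for $n\ge1$, Theorem 3.2 and (J1) give
$$J_\varepsilon(x)\le J_{\varepsilon-2\sqrt\theta}(\hat x)\le1+J_{\varepsilon-2\sqrt\theta}(p)\qquad(\varepsilon>2\sqrt\theta).$$
The right side is bounded independently of the problem. For $\varepsilon>2$ we have $J^*(\varepsilon)=0$, because the orbit lies in the unit ball.

If $\Theta>1/4$, then $8\Theta>2$. If $\Theta\le1/4$, then both denominators in $\theta$ are at least $7/16$, so $2\sqrt\theta<5\Theta$. This proves (ii).

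For (iii), the operator $G$ of Lemma 3.2 is now the identity minus a nonexpansive map, so it is $\frac12$-inverse strongly monotone. Hence $U$ and $V$ are nonexpansive. The preceding argument then applies directly to (14), without the loss $2\sqrt\theta$. □

Our last result shows that a pseudocontraction alone need not cause the obstruction.

**Proposition 3.1.** *Take the parameters of Theorem 3.3 with $\nu<1$. For every $\varepsilon>0$, $J_\varepsilon(x)$ is bounded over the problems in $\mathcal P(1)$ with $f=g=0$ and $\varphi=I$.*

*Proof.* Here $u_n=\lambda_n\bar u+(1-\lambda_n)x_n$ and $U=I-\beta G$. We use the notation of Lemma 3.2, with $S=\psi$ and $\gamma$ in place of $\eta$. The letter $C$ denotes constants depending only on the parameters. For any $x$ and $h$, monotonicity of $F$ gives
$$\langle Gx-(1+\gamma)Fh,\,x-h\rangle\ge\gamma\langle\tilde Fx-Fh,\,Fx\rangle.$$
Put $c=\beta(1+\gamma)$. Using (15) at $x$ and $0$, we get
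$$\begin{aligned}
\|Ux-(h-cFh)\|^2\le{}&\|x-h\|^2-\beta\gamma\|Gx\|^2+\beta^2\|Gx-(1+\gamma)Fh\|^2\\
&-\beta\gamma(1-2\gamma-\gamma^2L_2^2)\|Fx\|^2+2\beta\gamma\|Fh\|\|Fx\|\\
\le{}&\|x-h\|^2+C\|Fh\|^2.
\end{aligned}$$
The last step uses $\beta<\gamma$ and $1-2\gamma-\gamma^2L_2^2>0$.

Take $h_n$ from Lemma 2.2 for the operator $cF$. Then $h_n=\lambda_n\bar u+(1-\lambda_n)(h_n-cFh_n)$ and $\|Fh_n\|\le C\lambda_n$. Apply the last estimate with $x=u_n$ and $h=h_{n+1}$. For $e_n=\|u_n-h_n\|$, it gives
$$e_{n+1}^2\le(1-\lambda_{n+1})^2\Big(e_n+\frac2{n+2}\Big)^2+C\lambda_{n+1}^2\le(1-\lambda_{n+1})e_n^2+\frac4{(n+2)^2\lambda_{n+1}}+C\lambda_{n+1}^2.$$
The last two terms are $o(\lambda_{n+1})$ because $\nu<1$. Since $e_0\le2$ and $\sum_n\lambda_n=\infty$, we have $e_n\to0$ uniformly over these problems. Also $\|x_n-u_n\|\le2\lambda_n$. Hence there is an index $N$, independent of the problem, such that $\|x_n-h_n\|\le\varepsilon/4$ for $n\ge N$. By (J1) and Lemma 2.2, $J_\varepsilon(x)\le N+4\varepsilon^{-2}$. □

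**Remark 3.1.** The weakest of the three quantitative forms does hold on $\mathcal P(1)$, for any fixed admissible parameters. Avigad and Iovino [1] proved that a family of sequences has a uniform rate of metastability exactly when all its nonprincipal ultraproducts over $\mathbb N$ are Cauchy.

Center each problem at $q^\dagger$ and replace $(f,g)$ by $(f+g(0),g-g(0))$, which leaves the resolvent step unchanged. The resolvent, $g$, $A$, $\varphi$ and $\psi$ then vanish at $0$, and their defining inequalities pass to ultraproducts. An ultraproduct of orbits is therefore an orbit of Algorithm 3.1 for a solvable problem, and it converges by [21]. Thus the theorem of Zhao and Yin has a uniform rate of metastability on this class, while Theorem 3.1 excludes both stronger forms.

**Remark 3.2.** The constants $1/512$ and $8$ are not optimized, and we do not determine the exact threshold. Theorem 3.1 covers all admissible parameter sequences, whereas the matching upper bound is proved only for constant weights and the steps (4).
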